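# ON DECONVOLUTION IN TIME OF FLIGHT TOMOGRAPHY WHEN THE TIMING LAW IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

*Abstract:* In Zhang's (1992) planar model of time-of-flight PET, each emission is displaced along an observed line by a timing error of known law. We ask what is lost if this law is entirely unknown and there are no calibration data. For *mean integrated square error* we construct an estimator that, for every timing law and every square integrable density on the disc, matches Zhang's estimator supplied with the true law and the best radial monotone filter. The match is up to a factor $1+o(1)$ and a term $n^{-1}(\log n)^C$. Under a mild tail condition on the law, it attains the known-law minimax rate over Lipschitz classes of every order $p$. If two independent errors lie within $h$ of each other with probability of order $h^D$, this rate is $n^{-2p/(2p+2+D)}$. For *mean square error at a point* the answer is the opposite. For a Gaussian law mixed with any component on $[-1,1]$, a relative uncertainty of order $1/\log n$ about the law returns the minimax rate near the centre of the disc, up to logarithms, to the rate $n^{-2p/(2p+3)}$ available without time of flight.

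*Key words and phrases:* Adaptive estimation, blind deconvolution, correlation dimension, minimax, oracle inequality, tomography.

## 1. Introduction

In positron emission tomography (PET), an emission produces two photons, and the detectors they strike determine a line through the point of emission. The difference of the arrival times also gives a noisy position on that line. Zhang (1992) treated this as a deconvolution problem and found the minimax rates for Gaussian noise of known variance.

### 1.1. The basic setup

We keep Zhang's idealisation, which extends that of Johnstone and Silverman (1990). We observe $n$ independent copies $(Y_j,a_j)$ of $(Y,a)$, where

$$Y=X+\epsilon a,\qquad X,Y\in R^2. \tag{1.1}$$

The assumptions are:

1. $X$ has a density $g$ vanishing outside the unit disc $\mathbb D$.
2. $a$ is uniform on the unit circle.
3. $\epsilon$ has a law $\mu$ on the real line, called the *timing law*.
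4. $X$, $a$ and $\epsilon$ are independent.

Let $a^\perp$ be $a$ rotated through a right angle. The *line data* $(a,a^\perp\cdot Y)=(a,a^\perp\cdot X)$ are what a scanner without time of flight records.

### 1.2. New problem

Real timing laws need not be Gaussian (Efthimiou et al. (2020)), and may mix fast and slow components (Ote et al. (2026)). In ordinary deconvolution an unknown error law destroys identifiability. In (1.1) it does not, since the line data estimate a density of smoothness $p$ at the rate $n^{-2p/(2p+3)}$ (Bickel and Ritov (1995)).

What is in doubt is the *benefit* of time of flight. We shall see that it can be a power of $n$, and that it depends on the fine structure of $\mu$. Yet $\mu$ is seen only after convolution with the smooth unknown $g$.

**Problem:** Can $g$ be estimated as well when $\mu$ is unknown as when it is known?

Section 2 constructs an estimator that uses no information about $\mu$. Section 3 gives a positive answer for integrated error and a negative one for pointwise error. Section 4 discusses earlier work, and Section 5 contains the proofs.

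## 2. Estimator

### 2.1. Known timing law

Write $\phi_g(\xi)=Ee^{i\xi\cdot X}$ and $\phi(u)=Ee^{iu\epsilon}$. When $|\xi|=r$, the variable $\xi\cdot a$ has density

$$\rho_r(u)=\pi^{-1}(r^2-u^2)^{-1/2}1\{|u|<r\}.$$

Put $\Phi(r)=\int|\phi|^2\rho_r\in(0,1]$. A *filter* is a nonincreasing function $\kappa:[0,\infty)\to[0,1]$. Zhang's *Modified Deconvoluting Kernel* estimator (MDK) with filter $\kappa$ has Fourier transform

$$\frac{\kappa(|\xi|)}{n\Phi(|\xi|)}\sum_{j=1}^n\overline{\phi(\xi\cdot a_j)}\,e^{i\xi\cdot Y_j}. \tag{2.1}$$

He showed that these weights minimise the integrated variance. By Plancherel's theorem, the mean integrated square error over the plane is

$$\mathrm{MISE}(\kappa)=\frac1{4\pi^2}\int\Big\{(1-\kappa)^2|\phi_g|^2+\frac{\kappa^2}{n}\Big(\frac1\Phi-|\phi_g|^2\Big)\Big\}d\xi. \tag{2.2}$$

### 2.2. Trial transforms and validation

Let $\ell=\log n$. Split the sample into parts $I_1,I_2,I_3$ of sizes $n_1=n_3=\lceil n/\ell\rceil$ and $n_2=n-2n_1$. Put

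$$\Delta=\ell^{16},\qquad r_k=\ell^{18}+k\Delta,\qquad A_k=\{r_k\le|\xi|<r_{k+1}\},$$

and use the annuli with $k\ge0$ and $r_k\le n^{2/3}$.

On $A_k$ we consider bounded Borel functions with $f(-\xi)=\overline{f(\xi)}$. They carry the real inner product $\langle f,f'\rangle=(2\pi)^{-2}\int_{A_k}f\overline{f'}$, with norm $\|\cdot\|$. Let $d_k=\|1\|^2=(r_{k+1}^2-r_k^2)/(4\pi)$.

**Candidate errors.** Let $\mathcal T$ be the set of multiples of $n^{-2}$ within distance 2 of some $a_j\cdot Y_j$, $j\in I_1$. It has at most $5n^3$ points. It contains a grid point nearest to each unobserved $\epsilon_j$, $j\in I_1$.

**Trial transforms.** For $\xi\in A_k$ and $t\in\mathcal T$, put

$$\bar\rho_k(u)=\rho_{r_{k+1}}(u)1\{|u|<r_k\},\qquad \omega(\xi,a)=\frac{\bar\rho_k(\xi\cdot a)}{\rho_{|\xi|}(\xi\cdot a)}\in[0,1],$$

$$Z_t(\xi)=\frac1{n_2}\sum_{j\in I_2}\omega(\xi,a_j)\,e^{i\xi\cdot(Y_j-ta_j)},$$

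with $0/0=0$ throughout. The weight $\omega$ is chosen so that, for fixed $t$,

$$EZ_t(\xi)=\beta_t\phi_g(\xi),\qquad \beta_t=\int\phi(u)e^{-itu}\bar\rho_k(u)\,du\in[-1,1]. \tag{2.3}$$

Thus the unknown law enters the mean through a single number, constant on the annulus.

**Validation.** Put

$$\Lambda_f(Y,a)=\frac1{4\pi}\int_{-\infty}^\infty|s|\,e^{is\,a^\perp\cdot Y}\,\overline{f(sa^\perp)}\,ds,\qquad \hat\Lambda(f)=\frac1{n_3}\sum_{j\in I_3}\Lambda_f(Y_j,a_j).$$

This uses only line data. In polar coordinates, $E\Lambda_f=\langle\phi_g,f\rangle$ for every $\mu$.

### 2.3. The self-calibrating estimator

For $\theta\in R^{\mathcal T}$ write $Z_\theta=\sum_t\theta_tZ_t$. On $A_k$, let $\hat\theta$ be the minimiser, of least Euclidean norm, of

$$\|Z_\theta\|^2-2\hat\Lambda(Z_\theta)+2\lambda_k\|\theta\|_1,\qquad \lambda_k=\frac{d_k}{n\ell}, \tag{2.4}$$

subject to $\|\theta\|_1\le n$. Let $\tilde g_1$ be the function whose Fourier transform is $Z_{\hat\theta}$ on each annulus and zero elsewhere. For the lowest frequencies use

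$$\tilde g_0(x)=\frac1{4\pi n_3}\sum_{j\in I_3}\int_{-r_0}^{r_0}|s|\,e^{is\,a_j^\perp\cdot(Y_j-x)}\,ds.$$

Our estimator $\hat g_n$ is the $L_2(\mathbb D)$ projection of $\tilde g_0+\tilde g_1$ onto the closed convex set of densities on $\mathbb D$ with $L_2$ norm at most $\ell$.

The reason one penalty suits every law is that the MDK corresponds to $\theta\approx\kappa\mu/\Phi$. The $\ell_1$ norm of this vector is inflated by $1/\Phi$, exactly as the variance is. So the penalty is always a small fraction of the risk.

## 3. Asymptotic Properties of the Estimator

Let $p=m+\alpha$, with $m\ge0$ an integer and $0<\alpha\le1$. We say that $g\in C_{p,B}$ if:

1. $g$ is a density on the plane, vanishing outside $\mathbb D$, with $\|g\|_2\le B$;
2. every partial derivative of order $m$ satisfies $\|\partial^mg(\cdot+y)-\partial^mg\|_2\le B|y|^\alpha$ for all $y$.

The class $C'_{p,B}$ is defined in the same way with the supremum norm. These are essentially Zhang's two classes. We always assume $B\ge B_0(p)$, so that both contain a neighbourhood of a fixed smooth density.

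With $\epsilon'$ an independent copy of $\epsilon$, define

$$Q(h)=P(|\epsilon-\epsilon'|\le h),\qquad h_n=\inf\{h>0:\ nh^{2p+2}Q(h)\ge1\}.$$

Only the lower bounds need a condition on $\mu$. Call $\mu$ *$\tau$-tame* if

$$Q^*(h):=\int\frac{\mu[t-h,t+h]}{\mu[t-\frac14,t+\frac14]}\,\mu(dt)\le\tau Q(h),\qquad 0<h\le\tfrac14.$$

By Lemma 5.7, a law is tame if it has compact support, or if outside a bounded interval it has a density that is monotone on each tail.

### 3.1. Mean integrated square error

**Theorem 1.** *There is an absolute constant $C$ such that for $n\ge C$, every law $\mu$, and every density $g$ on $\mathbb D$ with $\|g\|_2\le\log n$,*

$$E\|\hat g_n-g\|_2^2\le\Big(1+\frac C{\log n}\Big)\inf_\kappa\mathrm{MISE}(\kappa)+\frac{(\log n)^C}{n}. \tag{3.1}$$

*The infimum is over all filters, for the MDK built from the true $\mu$.*

No symmetry, moment or density is required of $\mu$, and $\phi$ may have zeros.

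**Theorem 2.** (i) *For $n\ge n_0(p,B)$ and every law $\mu$,*

$$\sup_{g\in C_{p,B}}E\|\hat g_n-g\|_2^2\le C(p,B)\,h_n^{2p}.$$

(ii) *If $\mu$ is $\tau$-tame and $n\ge n_0(p,\tau)$, then*

$$\inf_{\hat T_n}\sup_{g\in C_{p,B}}E\|\hat T_n-g\|_2^2\ge c(p,\tau)\,h_n^{2p},$$

*where $\hat T_n$ may depend on $\mu$, $p$ and $B$.*

**Corollary 1.** *Fix a tame law $\mu$. The known-law minimax MISE over $C_{p,B}$, whose order is attained by $\hat g_n$, is*

(i) *of order $n^{-2p/(2p+2+D)}$ if $Q(h)\asymp h^D$ as $h\to0$;*

(ii) *$o(n^{-2p/(2p+3)})$ if and only if $\mu$ has no square integrable density;*

(iii) *of the direct-data order $n^{-2p/(2p+2)}$ if and only if $\mu$ has an atom.*

*If $\mu$ has a square integrable density and $\epsilon$ is replaced by $\sigma\epsilon$, then uniformly in $0<\sigma\le1$ the order is*

$$\max\{(\sigma/n)^{2p/(2p+3)},\ n^{-2p/(2p+2)}\}. \tag{3.2}$$

The exponent $D$ is the *correlation dimension* of $\mu$. For example, the density proportional to $|t|^{-b}$ on $[-1,1]$ has $D=2-2b$ when $\frac12<b<1$.

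### 3.2. Maximum mean square error

Fix $|x_0|\le\frac14$ and put

$$\mathrm{MMSE}_\mu(\hat T_n)=\sup_{g\in C'_{p,B}}E_{g,\mu}|\hat T_n-g(x_0)|^2.$$

When the law is known, the rate is the same as for integrated error.

**Theorem 3.** *For every known $\mu$, a suitable MDK has $\mathrm{MMSE}_\mu\le C(p,B)h_n^{2p}$. If $\mu$ is $\tau$-tame and $n\ge n_0(p,\tau)$, every estimator has $\mathrm{MMSE}_\mu\ge c(p,\tau)h_n^{2p}$.*

**Theorem 4.** *Let $\mu=(1-w)N(0,\sigma^2)+w\nu$, where $\sigma>0$, $0<w<1$, and $\nu$ is any law on $[-1,1]$. For large $n$ there is a law $\mu_n$ with $|d\mu_n/d\mu-1|\le C/\log n$ such that*

$$\inf_{\hat T_n}\max\{\mathrm{MMSE}_\mu(\hat T_n),\mathrm{MMSE}_{\mu_n}(\hat T_n)\}\ge c\,(\log n)^{-8}n^{-2p/(2p+3)}. \tag{3.3}$$

*The constants depend only on $p$, $\sigma$ and $w$.*

The line data alone give MMSE of order $n^{-2p/(2p+3)}$, so (3.3) is sharp up to the logarithm.

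Suppose, for instance, that $\nu$ has an atom. Knowing whether the law is $\mu$ or $\mu_n$ gives the direct-data rate at $x_0$. Knowing only that it is one of the two gives no polynomial gain over a scanner without time of flight. Meanwhile $\hat g_n$ has the direct-data MISE under both.

## 4. What Is Knowledge of the Timing Law Worth?

### 4.1. Zhang

For known Gaussian errors, Zhang proved that the rate is $n^{-2p/(2p+3)}$, and that time of flight improves the constant when $\sigma$ is small. By Theorem 1, whatever MISE his estimator achieves with a monotone filter is achieved without the law, up to the terms in (3.1).

His Theorem 6 gives the upper bound (3.2) for known $\sigma=n^{-\beta}$. Corollary 1 shows that this bound is sharp. For MISE it needs neither $\sigma$ nor the shape of the law.

Zhang also remarks that his results carry over to every symmetric error. The upper bounds do. Among tame laws, the lower bounds do exactly when there is a square integrable density. The integral of the squared density is already used in the imaging literature to measure the signal-to-noise ratio of a known timing kernel (Nuyts et al. (2023)).

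### 4.2. Work on unknown errors

Deconvolution with an unknown error law usually relies on a sample of errors (Johannes (2009)) or on repeated measurements (Delaigle, Hall and Meister (2008)). Gassiat, Le Corff and Lehéricy (2022) need neither when the signal has dependent components and the noise has independent ones, and they obtain logarithmic rates.

In PET, Nikulin et al. estimate the width of a Gaussian timing kernel by maximum likelihood. We know of no earlier risk bound for (1.1) that exploits the timing under an unspecified law.

### 4.3. Some remarks

1. Several tools are borrowed.
   - Aggregation on a held-out sample follows Rigollet and Tsybakov (2007), and the $\ell_1$ penalty follows Bunea et al. (2010).
   - Leading constant one is obtained as in Koltchinskii, Lounici and Tsybakov (2011). Treating one direction of the noise separately is as in Dalalyan, Hebiri and Lederer (2017).
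   - Replacing $\mu$ by an empirical measure is Maurey's method.
   - Comparing blockwise with monotone filters is standard (Cavalier and Tsybakov (2002)), as is the link between dimension and averages of $|\phi|^2$ (Strichartz (1990)).
2. The two losses differ because all the frequencies of an annulus share one calibration. A single small bump is too weak to calibrate itself. It is negligible in MISE but decisive at a point.
3. The constant in Theorem 2(ii) must depend on $\tau$. If $\mu$ is a known uniform law on $\{3,6,\dots,3J\}$, then $\epsilon$ can be read from $a\cdot Y$, although $Q(h)=1/J$ for small $h$. We do not determine the minimax rate for laws that are not tame.
4. The benchmark in (3.1) is the MDK, and we make no claim about the exact minimax constant. The powers of $\log n$ in Section 2 were chosen for short proofs and are far too large for practical use.

## 5. Proofs of the Results

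### 5.1. The oracle inequality

In this subsection $c$ and $C$ are absolute constants, $n$ is large, and $\|g\|_2\le\ell$. Put

$$F(R)=\int_0^R|\phi(u)|^2du,\qquad W(R)=\int_0^R\frac{r\,dr}{\Phi(r)}.$$

**Lemma 5.1.** *For every $\mu$:*

(a) *$F(R)\le8(R/r)F(r)$ for $0<r\le R$;*

(b) *$Q(h)\asymp hF(1/h)$;*

(c) *$W(R)\asymp R^3/F(R)$.*

**Proof.** The variable $\zeta=\epsilon-\epsilon'$ has characteristic function $|\phi|^2$. With $\operatorname{sinc}x=\sin x/x$,

$$\int\Big(1-\frac{|u-u_0|}r\Big)_+|\phi(u)|^2du=rE\{\cos(u_0\zeta)\operatorname{sinc}^2(r\zeta/2)\}.$$

This is largest at $u_0=0$, where it is at most $2F(r)$. Hence $\int_I|\phi|^2\le4F(r)$ for every interval $I$ of length $r$, which gives (a).

Taking $u_0=0$ and $r=1/h$ gives $Q(h)\le ChF(1/h)$. Conversely,

$$Q(h)\ge E\Big(1-\frac{|\zeta|}h\Big)_+=\frac h{2\pi}\int\operatorname{sinc}^2(hu/2)|\phi(u)|^2du\ge chF(1/h).$$

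For $r\le R$, (a) gives $\Phi(r)\ge2F(r)/(\pi r)\ge cF(R)/R$, and so the upper bound in (c). Also

$$\int_0^Rr\Phi(r)\,dr=\frac2\pi\int_0^R|\phi(u)|^2\sqrt{R^2-u^2}\,du\le RF(R),$$

and the Cauchy–Schwarz inequality gives the lower bound. ∎

Next we show that the weights $\omega$ lose little. Put $\Psi_k=\int|\phi|^2\bar\rho_k\in(0,1]$ and $V_k=d_k/(n\Psi_k)$.

**Lemma 5.2.** *For every $K\ge0$, $\ \sum_{k\le K}V_k\le(1+C/\ell)\,W(r_K)/(2\pi n)$.*

**Proof.** Let $\Phi_-(r)=\int_{|u|\le r-\Delta}|\phi|^2\rho_{r+\Delta}$. Then $\Phi_-\le\Phi$, and $\Phi_-(r)\le\Psi_k$ for $r_k\le r<r_{k+1}$. Therefore

$$V_k\le\frac1{2\pi n}\int_{r_k}^{r_{k+1}}\frac{r\,dr}{\Phi_-(r)}.$$

Let $R\ge r_0$. By Lemma 5.1(a), $\Phi_-\ge cF(R)/R$ on $[R,2R]$. For $u\ge0$, the substitution $r\mapsto r-\Delta$ in the second term gives

$$\int_R^{2R}\big[\rho_r(u)-\rho_{r+\Delta}(u)1\{u\le r-\Delta\}\big]dr\le\int_S\rho_r(u)\,dr,$$

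where $S=[R,2R]\cap([R,R+\Delta]\cup[u,u+2\Delta])$.

The set $S$ has measure at most $3\Delta$, and on it $\rho_r(u)\le\{R(r-u)\}^{-1/2}1\{r>u\}$. So the right side is at most $C(\Delta/R)^{1/2}$, and it vanishes for $u>2R$. Integrating against $|\phi(u)|^2$ gives $\int_R^{2R}(\Phi-\Phi_-)\le C(\Delta/R)^{1/2}F(R)$. Hence

$$\int_R^{2R}r\Big(\frac1{\Phi_-}-\frac1\Phi\Big)dr\le C\Big(\frac\Delta R\Big)^{1/2}\frac{R^3}{F(R)}\le C\Big(\frac\Delta R\Big)^{1/2}W(R).$$

Sum over $R=2^jr_0\le r_K$ and use $(\Delta/r_0)^{1/2}=1/\ell$. This bounds the terms with $k<K$. For the last term,

$$nV_K\le C\Delta r_K^2/F(r_K)\le C(\Delta/r_K)W(r_K).\qquad∎$$

Now fix an annulus $A=A_k$ and drop the index $k$. Write

$$\gamma=\phi_g|_A,\qquad v=(d/n)^{1/2},\qquad U_t=Z_t-\beta_t\gamma,\qquad \eta(f)=\hat\Lambda(f)-\langle\gamma,f\rangle.$$

**Lemma 5.3.** *$|\Lambda_f|\le d\sup|f|$ and $E\Lambda_f^2\le C\ell^{-7}d\,\|f\|^2$.*

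**Proof.** The first bound is immediate. For the second, fix $a$, regard $\Lambda_f$ as a function of $a^\perp\cdot Y$, and put $J=\int s^2|f(sa^\perp)|^2ds$. By Plancherel and Cauchy–Schwarz,

$$\|\Lambda_f\|_2\le CJ^{1/2},\qquad\|\Lambda_f\|_\infty\le C(\Delta J)^{1/2}.$$

Chords of $\mathbb D$ have length at most 2, so the density of $a^\perp\cdot X$ has $L_2$ norm at most $\sqrt2\,\ell$. Thus

$$E(\Lambda_f^2\mid a)\le\sqrt2\,\ell\,\|\Lambda_f\|_\infty\|\Lambda_f\|_2\le C\ell\Delta^{1/2}J.$$

Finally, $EJ\le Cr_{k+1}\|f\|^2\le C(d/\Delta)\|f\|^2$ and $\Delta^{1/2}=\ell^8$. ∎

**Lemma 5.4.** *There is an event $\Omega$ with $P(\Omega^c)\le Cn^{-2}$ on which, for all annuli and all $t\in\mathcal T$,*

$$\|U_t\|\le C\ell^{1/2}v,\qquad|\eta(U_t)|\le C\ell^{-2}v^2,\qquad|\eta(\gamma)|\le C\ell^{-5/2}v\max(\|\gamma\|,v).$$

**Proof.** Condition on $I_1$, and write $[S]_q=(E\|S\|^q)^{1/q}$. We use Rosenthal's inequality in the form of Pinelis (1994, Theorem 4.1). For independent centred variables $S_j$ in a Hilbert space and $q\ge2$,

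$$\Big[\sum S_j\Big]_q\le C\Big\{q^{1/2}\Big(\sum[S_j]_2^2\Big)^{1/2}+q\big[\max\|S_j\|\big]_q\Big\}.$$

Since $n^{1/\ell}=e$, the mean $\bar S$ of $N\le n$ independent copies of a centred $S$ satisfies

$$[\bar S]_\ell\le C\{(\ell/N)^{1/2}[S]_2+(\ell/N)[S]_\ell\}. \tag{5.1}$$

The function $U_t$ is a mean of $n_2$ centred functions bounded by 2, so $[U_t]_\ell\le C\ell^{1/2}v$.

For fixed $(y,a)$, $\Lambda_{U_t}(y,a)$ is a mean of $n_2$ centred variables bounded by $2d$. So $[\Lambda_{U_t}(Y_j,a_j)]_\ell\le Cd(\ell/n)^{1/2}$ for $j\in I_3$. Apply (5.1) and Lemma 5.3 to $I_3$ given $I_2$, and then take the $\ell$th moment over $I_2$:

$$[\eta(U_t)]_\ell\le C\ell^{-5/2}v[U_t]_\ell+C\ell^2v^2(\ell/n)^{1/2}\le C\ell^{-2}v^2.$$

Because $|X|\le1$, $\phi_g$ is 1-Lipschitz. Integrating $|\gamma|^2$ over the part of $A$ within distance $|\gamma(\xi)|/2$ of $\xi$ gives $\|\gamma\|^2\ge c|\gamma(\xi)|^4$. Hence

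$$[\eta(\gamma)]_\ell\le C\ell^{-5/2}v\|\gamma\|+C\ell^2v^2\|\gamma\|^{1/2}.$$

The last term is at most $C\ell^2v^{3/2}\max(\|\gamma\|,v)$. This is small enough, since $v^2\le C\ell^{16}n^{-1/3}$.

By Markov's inequality, each variable exceeds $e^6$ times its $[\,\cdot\,]_\ell$ norm with probability at most $n^{-6}$. There are at most $Cn^4$ variables. ∎

Put $G=\|\gamma\|^2\le\ell^2$ and

$$\mathcal R=\frac{GV}{G+V}=\min_z\{(1-z)^2G+z^2V\}.$$

**Lemma 5.5.** *$E\|Z_{\hat\theta}-\gamma\|^21_\Omega\le(1+C/\ell)\mathcal R$.*

**Proof.** *Step 1.* Let $\|\theta\|_1\le n$ and $e=\hat\theta-\theta$. The criterion (2.4) is $\|Z_\theta\|^2$ plus a convex function, so its value at $\theta$ exceeds its minimum by at least $\|Z_e\|^2$. That is,

$$\|Z_{\hat\theta}-\gamma\|^2\le\|Z_\theta-\gamma\|^2-\|Z_e\|^2+2\eta(Z_e)+2\lambda(\|\theta\|_1-\|\hat\theta\|_1). \tag{5.2}$$

Extend $\beta_t$ and $U_t$ linearly, so that $\eta(Z_e)=\beta_e\eta(\gamma)+\eta(U_e)$. Recall that $\lambda=v^2/\ell$, and work on $\Omega$.

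If $\|\gamma\|\le v$, then $|\beta_e|\le\|e\|_1$ gives $|\eta(Z_e)|\le\lambda\|e\|_1$.

If $\|\gamma\|>v$, we use

$$|\beta_e|\,\|\gamma\|\le\|Z_e\|+\|U_e\|\le\|Z_e\|+C\ell^{1/2}v\|e\|_1$$

to get $|\eta(Z_e)|\le C\ell^{-5/2}v\|Z_e\|+\lambda\|e\|_1$. In this case $v^2\le\min(G,V)\le2\mathcal R$, because $\Psi\le1$.

In both cases (5.2) yields, on $\Omega$ and for all such $\theta$,

$$\|Z_{\hat\theta}-\gamma\|^2\le\|Z_\theta-\gamma\|^2+4\lambda\|\theta\|_1+C\ell^{-5}\mathcal R. \tag{5.3}$$

*Step 2.* If $V\ge\ell G$, take $\theta=0$ and note that $G\le(1+1/\ell)\mathcal R$.

Suppose instead that $V<\ell G\le\ell^3$. Let $z=G/(G+V)$. For $j\in I_1$, let $t_j\in\mathcal T$ be a grid point nearest to $\epsilon_j$. Let $\theta$ be $z/\Psi$ times the empirical distribution of the $t_j$. Since $d\ge c\ell^{34}$,

$$\|\theta\|_1=z/\Psi\le nV/d\le n,\qquad\lambda\|\theta\|_1=zV/\ell=\mathcal R/\ell.$$

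Put $\hat\phi(u)=n_1^{-1}\sum_{I_1}e^{iut_j}$ and $\vartheta^2=\Psi^{-1}\int|\hat\phi-\phi|^2\bar\rho$. For $|u|\le n^{2/3}$ we have $E|\hat\phi(u)-\phi(u)|^2\le3/n_1$. Hence $E\vartheta^2\le3\ell V/d$, and so

$$E\vartheta^2\le\ell^{-2},\qquad G\,E\vartheta^2\le\ell^{-2}V. \tag{5.4}$$

Given the variables $X_j,\epsilon_j,a_j$ for $j\in I_1$, the mean of $Z_\theta$ is $z\gamma\,\Psi^{-1}\int\phi\overline{\hat\phi}\,\bar\rho$. Here $|\Psi^{-1}\int\phi\overline{\hat\phi}\,\bar\rho-1|\le\vartheta$. Since $\omega^2\le\omega$, the conditional variance at each $\xi$ is at most

$$\frac{z^2}{n_2\Psi^2}\int|\hat\phi|^2\bar\rho\le\frac{z^2(1+\vartheta)^2}{n_2\Psi}.$$

By (5.4), therefore,

$$E\|Z_\theta-\gamma\|^2\le G\,E(1-z+z\vartheta)^2+\frac n{n_2}z^2V\,E(1+\vartheta)^2\le(1+C/\ell)\mathcal R.$$

Substituting in (5.3) completes the proof. ∎

**Proof of Theorem 1.** Fix a filter $\kappa$. By (2.2),

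$$M:=\frac1{4\pi^2}\int(1-\kappa)^2|\phi_g|^2d\xi+\frac1{2\pi n}\int\kappa^2dW\le\mathrm{MISE}(\kappa)+\frac{\ell^2}n.$$

The loss of $\hat g_n$ never exceeds $4\ell^2$. If $\kappa(n^{2/3})>1/\ell$, then $M\ge n^{1/3}/(4\pi\ell^2)$ and (3.1) is trivial. So assume $\kappa(n^{2/3})\le1/\ell$.

For each annulus, $\mathcal R_k\le(1-\kappa(r_k))^2G_k+\kappa(r_k)^2V_k$. By monotonicity, the first terms sum to at most the part of the bias integral in $M$ that lies over the annuli. Beyond the last annulus, $|\phi_g|^2\le(1+C/\ell)(1-\kappa)^2|\phi_g|^2$.

For the second terms, $\{k:\kappa(r_k)^2>y\}$ is an initial segment, so Lemma 5.2 gives

$$\sum_k\kappa(r_k)^2V_k=\int_0^1\sum_{k:\,\kappa(r_k)^2>y}V_k\,dy\le\frac{1+C/\ell}{2\pi n}\int\kappa^2dW.$$

Let $g_{\rm low}$ have Fourier transform $\phi_g1\{|\xi|<r_0\}$. By Lemma 5.5 and Plancherel's theorem,

$$E\|\tilde g_1-(g-g_{\rm low})\|_2^2\,1_\Omega\le(1+C/\ell)M.$$

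The estimate $\tilde g_0(x)$ is unbiased for $g_{\rm low}(x)$ and is a mean of $n_3$ terms bounded by $r_0^2$. So $E\|\tilde g_0-g_{\rm low}\|_{L_2(\mathbb D)}^2\le C\ell^{73}/n$.

Combine the two bounds using $(x+y)^2\le(1+1/\ell)x^2+(1+\ell)y^2$. The final projection does not increase the error, and $\Omega^c$ contributes at most $C\ell^2n^{-2}$. ∎

### 5.2. Convergence rates

From now on, constants may depend on the parameters named in the theorems.

**Upper bounds in Theorems 2 and 3.** Take $h=h_n$, and note that $h\ge n^{-1/(2p+2)}$. By right continuity of $Q$, $nh^{2p+2}Q(h)\ge1$. So Lemma 5.1 gives

$$\frac{W(1/h)}n\le\frac C{nh^2Q(h)}\le Ch^{2p}. \tag{5.5}$$

For $g\in C_{p,B}$, apply Plancherel's theorem to the Lipschitz condition and average over $|y|\le h$. This gives $\int_{|\xi|>1/h}|\phi_g|^2\le CB^2h^{2p}$. Theorem 1 with $\kappa=1_{[0,1/h]}$ now proves Theorem 2(i).

For Theorem 3, take $\kappa(r)=\kappa_0(hr)$, where $\kappa_0$ is a smooth filter equal to 1 near 0 and to 0 beyond 1. The corresponding kernel decays rapidly and all its moments of positive order vanish. So the bias at $x_0$ is at most $CBh^p$.

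Given $a$, the density of $Y$ is at most $B$. As in Zhang's (5.10), Plancherel's theorem bounds the variance by $BW(1/h)/(2\pi n)$, and (5.5) applies. ∎

For a finite signed measure $\chi$, write $L_\chi f(y,a)=\int f(y-ta)\,\chi(dt)$. Then $L_\mu g$ is the density of $(Y,a)$ with respect to Lebesgue measure times the uniform law. Integrals in $(y,a)$ below use this measure.

Let $g_0(x)=c\exp\{-1/(1-|x|^2)\}$ for $|x|<1$, and zero elsewhere, normalised to be a density.

**Lemma 5.6.** *Let $f$ vanish outside a disc of radius $h\le\frac18$ with centre $x_1$, where $|x_1|\le\frac14$. Then*

$$\int\frac{(L_\mu|f|)^2}{L_\mu g_0}\le C\|f\|_\infty^2h^2Q^*(2h).$$

**Proof.** Write $y=x_1+sa+s'a^\perp$. Then

$$L_\mu|f|\le\|f\|_\infty\,\mu[s-h,s+h]\,1\{|s'|\le h\}.$$

For $|s'|\le h$ we have $L_\mu g_0\ge c\,\mu[s-\frac12,s+\frac12]$, since $g_0\ge c$ on $\{|x|\le\frac78\}$. The integral is thus at most $Ch\|f\|_\infty^2$ times

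$$\int\frac{\mu[s-h,s+h]^2}{\mu[s-\frac12,s+\frac12]}ds=\int\mu(dt)\int_{t-h}^{t+h}\frac{\mu[s-h,s+h]}{\mu[s-\frac12,s+\frac12]}ds\le2hQ^*(2h).\qquad∎$$

**Lower bounds in Theorems 2 and 3.** Since $Q^*(\frac14)=1$, tameness gives $Q(\frac14)\ge1/\tau$. So $h_n\le\frac14$ for large $n$. Put $h=h_n/4$.

Fix a smooth $H$ supported in the open unit disc, with $\int H=0$ and $H(0)=1$. Let

$$f_i=\delta h^pH((\cdot-x_i)/h),\qquad1\le i\le N,$$

have disjoint supports, with $|x_i|\le\frac14$ and $N\ge ch^{-2}$. For small $\delta$, every $g_0+\sum_{i\in J}f_i$ lies in both classes and is at least $g_0/2$.

By Lemma 5.6, the $\chi^2$ distance between observation densities for two sets $J$ differing in one index is at most

$$C\tau\delta^2h^{2p+2}Q(2h)\le C\tau\delta^2/n,$$

because $2h<h_n$. For small $\delta$, the laws of the two samples are then within total variation $\frac12$.

Assouad's lemma (Tsybakov (2009), Theorem 2.12) gives MISE at least $cN\delta^2h^{2p+2}\ge ch_n^{2p}$. With a single bump at $x_0$, the two-point bound (ibid., Theorem 2.2) gives MMSE at least $ch_n^{2p}$. ∎

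**Lemma 5.7.** (a) *If outside some interval $[-b,b]$ the law $\mu$ has a density, possibly zero, that is monotone on each side, then $\mu$ is tame.*

(b) *If $\epsilon$ has a $\tau$-tame law, so has $\sigma\epsilon$ for $0<\sigma\le1$.*

**Proof.** (a) For $|t|>b+\frac14$, monotonicity bounds the integrand of $Q^*(h)$ by $8h$. On the rest of the support, compactness bounds its denominator away from zero. So $Q^*(h)\le C_\mu Q(h)+8h$. By Lemma 5.1(b), $Q(h)\ge chF(1)$.

(b) Use the subscript $\sigma$ for the law of $\sigma\epsilon$. If $h\le\sigma/4$, then

$$Q_\sigma^*(h)\le Q^*(h/\sigma)\le\tau Q(h/\sigma)=\tau Q_\sigma(h).$$

Otherwise $Q_\sigma^*(h)\le1\le\tau Q(\frac14)\le\tau Q_\sigma(h)$. ∎

**Proof of Corollary 1.** By Theorem 2 it suffices to find the order of $h_n$, and (i) is immediate.

For (ii), $Q(h)/h\asymp F(1/h)$. As $h\to0$, $F(1/h)$ increases, and its limit is finite exactly when $\mu$ has a square integrable density. For (iii), $Q(0+)=\sum_t\mu\{t\}^2$. For (3.2), use Lemma 5.7(b) and $Q_\sigma(h)\asymp\min(1,h/\sigma)$. ∎

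### 5.3. Failure of adaptation at a point

**Proof of Theorem 4.** We weaken the fine structure of $\mu$ slightly, in a way that $g_0$ cannot reveal, and compensate by raising a small bump in the image.

*The second law.* Let $\Gamma=N(0,\sigma^2)$ and $k=\lceil\ell\rceil$. With $P_j$ the Legendre polynomials, put

$$K(t)=\sum_{j<k}(j+\tfrac12)P_j(0)P_j(t)\,1\{|t|\le1\}.$$

Then $\int K=1$, $\int t^jK(t)dt=0$ for $1\le j<k$, and $|K|\le k^2/2$. Let $K_b=b^{-1}K(\cdot/b)$ with $b=b_0/k$, where $b_0\le1$ is a small constant chosen below. With $\beta=\ell^{-4}$, define

$$\mu_n=\mu+\beta w(K_b\star\nu-\nu).$$

The function $K_b\star\nu$ is supported in $[-2,2]$ and bounded by $C\ell^3$. Thus, as measures,

$$\beta|K_b\star\nu|\le C\ell^{-1}\Gamma. \tag{5.6}$$

It follows that $|\mu_n-\mu|\le C\ell^{-1}\mu$. So $\mu_n$ is a probability law of the required kind.

*The background cannot tell the laws apart.* For $|x|<1$, apply Cauchy's estimate to $z\mapsto\exp\{-1/(1-|x|^2-2z\,x\cdot a-z^2)\}$ on the disc $|z|\le(1-|x|^2)/5$. Together with $y^ke^{-y}\le k!$, this bounds the directional derivatives:

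$$\|\partial_a^kg_0\|_\infty\le C^{k+1}(k!)^2.$$

By Taylor's theorem, for $b_0$ small enough and all $y$ and $a$,

$$\Big|\int g_0(y-sa)K_b(s)\,ds-g_0(y)\Big|\le Ck^2(Cb_0)^k\le n^{-2}.$$

The function $e_1=L_{\mu_n}g_0-L_\mu g_0$ vanishes for $|y|>3$. Hence $\int|e_1|\le Cn^{-2}$.

*The two hypotheses.* Let $h=n^{-1/(2p+3)}$ and $f=\delta h^pH((\cdot-x_0)/h)$, with $\delta$ small. Compare

$$g=g_0+(1-\beta)f\ \text{ under }\mu,\qquad g'=g_0+f\ \text{ under }\mu_n.$$

Both densities lie in $C'_{p,B}$ and are at least $g_0/2$. Their observation densities $q=L_\mu g$ and $q'=L_{\mu_n}g'$ satisfy $q'-q=e_1+e_2$, where $e_2=L_\chi f$ and

$$\chi=\mu_n-(1-\beta)\mu=\beta(1-w)\Gamma+\beta w\,K_b\star\nu.$$

The unsmoothed $\nu$ has cancelled, and (5.6) gives $|\chi|\le C\ell^{-1}\Gamma$. Also $q\ge\frac12(1-w)L_\Gamma g_0$. For the law $\Gamma$ we have $Q^*(2h)\le Ch$, by Lemma 5.7(a). So Lemma 5.6, applied to $\Gamma$, gives

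$$\int e_2^2/q\le C\ell^{-2}h^{2p+3}=C\ell^{-2}/n.$$

Now $(\sqrt{q'}-\sqrt q)^2\le\min\{|q'-q|,(q'-q)^2/q\}$. Splitting according to which of $|e_1|$ and $|e_2|$ is larger,

$$\int(\sqrt{q'}-\sqrt q)^2\le2\int|e_1|+4\int e_2^2/q=o(1/n).$$

The total variation distance between the laws of the two samples therefore tends to zero. But $g'(x_0)-g(x_0)=\beta\delta h^p$. The two-point bound gives a maximum risk of at least $c\beta^2h^{2p}$, which is (3.3). ∎

## References

Bickel, P. J. and Ritov, Y. (1995). Estimating linear functionals of a PET image. *IEEE Trans. Medical Imaging* **14**, 81–87.

Bunea, F., Tsybakov, A. B., Wegkamp, M. H. and Barbu, A. (2010). SPADES and mixture models. *Ann. Statist.* **38**, 2525–2558.

Cavalier, L. and Tsybakov, A. B. (2002). Sharp adaptation for inverse problems with random noise. *Probab. Theory Related Fields* **123**, 323–354.

Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* **23**, 552–581.

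Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. *Ann. Statist.* **36**, 665–685.

Efthimiou, N., Thielemans, K., Emond, E., Cawthorne, C., Archibald, S. J. and Tsoumpas, C. (2020). Use of non-Gaussian time-of-flight kernels for image reconstruction of Monte Carlo simulated data of ultra-fast PET scanners. *EJNMMI Physics* **7**, 42.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* **50**, 303–323.

Johannes, J. (2009). Deconvolution with unknown error distribution. *Ann. Statist.* **37**, 2301–2323.

Johnstone, I. M. and Silverman, B. W. (1990). Speed of estimation in positron emission tomography and related inverse problems. *Ann. Statist.* **18**, 251–280.

Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* **39**, 2302–2329.

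Nikulin, P., Lougovski, A., Hofheinz, F., Maus, J. and van den Hoff, J. A maximum-likelihood timing resolution estimation algorithm for TOF-PET. Abstract, HZDR publication record 27403.

Nuyts, J., Defrise, M., Gundacker, S., Roncali, E. and Lecoq, P. (2023). The SNR of positron emission data with Gaussian and non-Gaussian time-of-flight kernels, with application to prompt photon coincidence. *IEEE Trans. Medical Imaging* **42**, 1254–1264.

Ote, K., Hashimoto, F., Onishi, Y., Ota, R., Toussaint, M. and Loignon-Houle, F. (2026). Multi-kernel TOF-PET image reconstruction using ADMM. arXiv:2605.29195.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22**, 1679–1706.

Rigollet, P. and Tsybakov, A. B. (2007). Linear and convex aggregation of density estimators. *Math. Methods Statist.* **16**, 260–280.

Strichartz, R. S. (1990). Fourier asymptotics of fractal measures. *J. Funct. Anal.* **89**, 154–187.

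Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Zhang, H. P. (1992). On deconvolution using time of flight information in positron emission tomography. *Statist. Sinica* **2**, 553–575.
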